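\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\prob}[1]{\mathrm{Pr}\left\{#1\right\}}
\newcommand{\ex}[1]{\mathrm{E}\left\{#1\right\}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{FROCC: A Short Proof of Generalization by Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the main theorem of Bhattacharya, Varambally, Bagchi and Bedathur on the one-class classifier FROCC: with separation parameter $\varepsilon=1$, its empirical risk converges in probability to its risk exponentially fast. With $n$ training points and $m$ directions, the two differ by more than $t$ with probability at most $2^{-\lfloor nt/(4m)\rfloor}$, for every distribution and every kernel. The proof uses only symmetry, Markov's inequality, and the fact that more data can only enlarge the accepted region. The same argument gives exponential convergence for $\varepsilon<1$, which the original analysis did not cover.
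\end{abstract}

\section{Introduction}

A one-class classifier sees examples of a single ``normal'' class and must decide whether new points belong to it. FROCC, due to Bhattacharya et al.~\cite{frocc}, projects the examples onto $m$ random directions and covers each set of projections by intervals. A query is accepted when all $m$ of its projections are covered. A parameter $\varepsilon$ sets the widest gap that an interval may bridge, and for $\varepsilon=1$ there is one interval per direction.

The main guarantee of that paper~\cite[Theorem~7]{frocc} concerns $\varepsilon=1$ and i.i.d.\ data whose density satisfies a condition called spatial divisibility. It says that the empirical risk then converges in probability to the risk, exponentially fast in the sample size. The argument offered there combines a randomized notion of stability, a conditioned form of McDiarmid's inequality, and an estimate for the facets of a random convex hull.

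Our proof rests on a different observation: \emph{a training set is at least as good as its best part}. By symmetry, a block of about $4m/t$ examples has risk at most $t$ at least half of the time. A large training set contains many independent blocks, and its risk can exceed $t$ only if every one of them fails.

\paragraph{Our contributions.}
\begin{itemize}
\item We prove the theorem in a few lines, with an explicit rate and no assumption on the distribution (Theorem~\ref{thm:main}). No result of~\cite{frocc} is used. This matters, because the two intermediate statements used there do not hold as written.
\item We show that the same argument handles every $\varepsilon\in(0,1)$, and that in the original setting it gives a rate independent of $m$.
\end{itemize}

\paragraph{Organization.} Sec.~\ref{sec:related} compares our argument with earlier ones and Sec.~\ref{sec:methods} recalls the classifier. The whole proof is in Sec.~\ref{sec:main}. The rest of Sec.~\ref{sec:theory} contains the two extensions and some examples, and Sec.~\ref{sec:conclusion} concludes.

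\section{Related Work}
\label{sec:related}

\paragraph{Boxes and Monotone Learning Rules.}
If $\varepsilon=1$ and the directions are fixed, FROCC fits the smallest axis-parallel box around $n$ points of $\RR^m$. The shortest earlier route to a tail bound that we know is therefore the rectangle argument of Blumer et al.~\cite{blumer}, which gives $2m(1-t/(2m))^n$. Its exponent is better than ours by a constant factor. It requires constructing $2m$ strips from quantiles of the unknown distribution, with care at atoms. Tassarotti et al.~\cite{stumps} discuss how textbook accounts go wrong at this step. A further step is then needed for the loss of~\cite{frocc}, which is averaged over the directions. Our proof needs neither step.

The closest general result is due to Hanneke~\cite{hanneke}. He uses monotonicity to remove a logarithmic factor from VC and compression bounds, by an induction on the sample size that takes those bounds as input. Bousquet et al.~\cite{stable} obtain bounds of the same order for stable compression schemes. Thus, for fixed directions and $\varepsilon=1$, the order of our bound is known. What we offer is a shorter derivation that applies directly to the randomized classifier.

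\paragraph{Symmetry and Independent Blocks.}
Both of our ingredients are classical. Computing the mass missed by a sample from its extreme points goes back to Wilks~\cite{wilks} and Efron~\cite{efron}. In learning theory this is the leave-one-out argument, see Haussler, Littlestone and Warmuth~\cite{hlw}. The latter also pass from expected error to high confidence by applying Markov's inequality to independent runs and then selecting a good run. Monotonicity makes the selection unnecessary. Hayakawa, Lyons and Oberhauser~\cite[proof of Proposition~4]{hlo} use blocks in this selection-free way to bound the probability that a random convex hull misses a fixed point. We apply that device to the risk itself.

\section{The FROCC Classifier}
\label{sec:methods}

For a finite non-empty $Y\subset\RR$ and $\varepsilon\in(0,1]$, let
\[
I_\varepsilon(Y)=\bigcup\bigl\{[a,b] : a,b\in Y,\ 0\le b-a\le\varepsilon(\max Y-\min Y)\bigr\}.
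\]
This set consists of $Y$ and all gaps between consecutive points of $Y$ that take up at most an $\varepsilon$ fraction of its range.\footnote{Definition~1 of~\cite{frocc} does not assign a gap exactly at the threshold. For $\varepsilon<1$ our proofs are unchanged if all such gaps are left unfilled.} In particular, $I_1(Y)=[\min Y,\max Y]$.

\begin{definition}[FROCC~\cite{frocc}]
Fix an integer $m\ge1$, a number $\varepsilon\in(0,1]$ and a Borel function $K:\RR^d\times\RR^d\to\RR$, called the kernel. Draw unit vectors $w_1,\dots,w_m$ uniformly, independently of each other and of the training set $S$. FROCC \emph{accepts} a point $x$ if
\[
K(w_i,x)\in I_\varepsilon\bigl(\{K(w_i,s):s\in S\}\bigr)\qquad\text{for all }1\le i\le m,
\]
and \emph{rejects} it otherwise.
\end{definition}

The default kernel is the dot product.

\section{Theoretical Analysis}
\label{sec:theory}

We establish exponential convergence of the empirical risk to the risk
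\begin{enumerate}
\item for $\varepsilon=1$, under any distribution and any kernel,
\item for $\varepsilon<1$, in the same generality, and
\item uniformly in $m$, for $\varepsilon=1$, the dot product and any density.
\end{enumerate}

\subsection{Generalization of FROCC}
\label{sec:main}

\subsubsection{Terminology and notation}

Let $\mu$ be the distribution of the normal class, an arbitrary Borel probability measure on $\RR^d$. Let $x_0,x_1,x_2,\dots$ be independent draws from $\mu$. The training set is $S_n=(x_1,\dots,x_n)$ with $n\ge1$, and $x_0$ is the test point. Following~\cite{frocc}, the \emph{loss} $V(S,x)$ at a normal point $x$ is the probability, over the directions, that FROCC trained on $S$ rejects $x$. The \emph{risk} and the \emph{empirical risk} are
\[
R(S)=\int V(S,x)\,d\mu(x),\qquad R_e(S_n)=\frac1n\sum_{j=1}^n V(S_n,x_j).
\]
The definition of risk in~\cite{frocc} also averages over the training set, which gives the number $\bar R_n=\ex{R(S_n)}$. We treat both versions. A function of the training set is \emph{non-increasing} if inserting points never increases its value.

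\subsubsection{Results}

We begin with a general statement.

\begin{lemma}
\label{lem:blocks}
Let $f\ge0$ be measurable and non-increasing, and let $t>0$. If $\ex{f(S_k)}\le t/2$ for some $k\ge 1$, then for every $n$,
\[
\prob{f(S_n)>t}\le 2^{-\lfloor n/k\rfloor}.
\]
\end{lemma}

\begin{proof}
Take $\lfloor n/k\rfloor$ disjoint blocks of $k$ consecutive entries of $S_n$. If $f(S_n)>t$, then $f(B)>t$ for every block $B$. These events are independent, and by Markov's inequality each has probability at most $1/2$.
\end{proof}

Next we check that the lemma applies to the risk of FROCC.

\begin{proposition}
\label{prp:frocc}
If $\varepsilon=1$, then $R_e=0$, $R$ is non-increasing, and $\bar R_k\le 2m/(k+1)$ for all $k\ge1$.
\end{proposition}

\begin{proof}
Fix the directions. Along each one, the interval contains every training projection and can only grow when points are inserted. The classifier trained on $S_k$ rejects $x_0$ only if, for some $i$, the first of the $k+1$ i.i.d.\ numbers $K(w_i,x_0),\dots,K(w_i,x_k)$ is their strict minimum or their strict maximum. At most two positions in the list have this property, so by symmetry the first has it with probability at most $2/(k+1)$. Sum over $i$ and average over the directions.
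\end{proof}

Together they give Theorem~7 of~\cite{frocc}, without spatial divisibility.

\begin{theorem}
\label{thm:main}
Let $\varepsilon=1$. For all $\mu$, $K$, $m$, $n$ and $0<t\le1$,
\[
\prob{|R(S_n)-R_e(S_n)|>t}\le 2^{-\lfloor nt/(4m)\rfloor}.
\]
The same holds with $\bar R_n$ in place of $R(S_n)$.
\end{theorem}

\begin{proof}
Put $k=\lfloor 4m/t\rfloor$. Proposition~\ref{prp:frocc} gives $R_e=0$ and $\bar R_k\le t/2$, so Lemma~\ref{lem:blocks} with $f=R$ proves the inequality. For the averaged risk, the bound equals $1$ if $n<k$, and if $n\ge k$ the event is empty because $\bar R_n\le\bar R_k\le t/2$.
\end{proof}

This completes the proof of the main theorem.

\subsection{FROCC generalizes for every $\varepsilon$}

Bhattacharya et al.\ leave open whether their analysis extends to $\varepsilon<1$. To obtain exponential convergence in that case we only have to change the count of two exceptional positions.

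\begin{proposition}
For $0<\varepsilon<1$, Theorem~\ref{thm:main} holds with the bound $2^{-\lfloor nt/(4mN)\rfloor}$, where $N=\lfloor1/\varepsilon\rfloor+1$.
\end{proposition}

\begin{proof}
If $Y\subseteq Y'$ then $Y\subseteq I_\varepsilon(Y)\subseteq I_\varepsilon(Y')$, since the range of $Y'$ is at least that of $Y$. So again $R_e=0$ and $R$ is non-increasing.

Given reals $y_0,\dots,y_k$ with $k\ge1$, call position $j$ \emph{exposed} if $y_j\notin I_\varepsilon(\{y_l:l\ne j\})$. We claim that at most $2N$ positions are exposed. Let $L=\max_l y_l-\min_l y_l$. If $L=0$, none is exposed. Otherwise partition $[\min_l y_l,\max_l y_l]$ into $N$ intervals of length $L/N<\varepsilon L$. In each occupied interval, mark one position of least value and one of greatest value. Deleting an unmarked position $j$ leaves the range unchanged, and $y_j$ lies between two marked values that are less than $\varepsilon L$ apart. Hence only marked positions can be exposed, which proves the claim.

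Apply this to $y_j=K(w_i,x_j)$ with $w_i$ fixed. By symmetry, position $0$ is exposed with probability at most $2N/(k+1)$. Therefore $\bar R_k\le 2mN/(k+1)$, and the proof of Theorem~\ref{thm:main} applies with $mN$ in place of $m$.
\end{proof}

\subsection{A rate that does not depend on $m$}

The convex hull estimates of~\cite{frocc} are made for the dot product and do not involve $m$. Lemma~\ref{lem:blocks} recovers this uniformity for every density, and so for every spatially divisible one.

\begin{proposition}
Let $\varepsilon=1$, let $K$ be the dot product, and let $\mu$ have a density. For each $0<t\le1$ there is a $k$, depending only on $\mu$ and $t$, such that Theorem~\ref{thm:main} holds with the bound $2^{-\lfloor n/k\rfloor}$ for all $m$ and $n$.
\end{proposition}

\begin{proof}
The accepted region is convex and contains $S$. Hence $R(S)\le h(S)$ for the non-increasing function $h(S)=1-\mu(\conv S)$. Almost surely the sequence $x_1,x_2,\dots$ visits every rational ball of positive mass, so the closure of the convex set $C=\bigcup_k\conv S_k$ contains the support of $\mu$. The boundary of a convex set has Lebesgue measure zero, so $\mu(C)=1$. Thus $h(S_k)\to0$ almost surely, and by bounded convergence $\ex{h(S_k)}\le t/2$ for some $k$. Now apply Lemma~\ref{lem:blocks} to $h$, and note that $\bar R_n\le\ex{h(S_k)}\le t/2$ for $n\ge k$.
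\end{proof}

\subsection{Scope of the theorem}

The following examples are not needed for the proofs. In all of them $d=1$, $\varepsilon=1$, $K$ is the dot product and $\mu$ is uniform on $[0,1]$. Uniform distributions on polytopes are among the spatially divisible examples listed in~\cite{frocc}. Here FROCC accepts exactly $[\min S,\max S]$.

\paragraph{The rate.} For $0<t<1$, all training points fall in $(0,1-t)$ with probability $(1-t)^n$, and then $R(S_n)>t$. So the deviation probability cannot decay faster than exponentially. Also $\bar R_n=2/(n+1)$, so the exponential rate must refer to the deviation probability and not to the expected gap.

\paragraph{The test point.} In~\cite{frocc} the underlying distribution carries labels, but every training point has label $1$. The theorem has to be read, as we have read it, with the test point drawn from the same distribution as the training points. Indeed, if the test point could have either label, and labels were fair coins independent of position, then every classifier would have risk $1/2$ while $R_e=0$.

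\paragraph{The stability statements.} Proposition~6 of~\cite{frocc} asserts that, at every query, deleting a given training point changes the loss by at most $\beta=O(1/n)$, except with exponentially small probability $\eta$. Take $n\ge2$ and the query $z=1-1/n$. With probability $\frac1n(1-\frac1n)^{n-1}\ge\frac1{en}$, the point $x_1$ lies to the right of $z$ and all other training points lie to its left. Deleting $x_1$ then changes the loss from $0$ to $1$, so the assertion fails.

Theorem~4 of~\cite{frocc} bounds the probability of a deviation above $t$ by $2\exp(-2t^2/(n\beta^2))+2n\eta$ for any $(\beta,\eta)$-stable algorithm. The algorithm that ignores its data and accepts $[0,1/2]$ is $(\beta,\eta)$-stable for all $\beta,\eta\in(0,1)$. Its risk is $1/2$, yet its empirical risk is $0$ with probability $2^{-n}$. Taking $t=1/4$ and letting $\beta,\eta\to0$ contradicts the bound. Theorem~\ref{thm:main} shows that the conclusion drawn from these two statements is nevertheless correct.

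\section{Conclusion}
\label{sec:conclusion}

FROCC generalizes because few points of a sample can be rejected by the remaining ones, and because new data never shrinks the accepted region. The first fact bounds the expected risk, and the second turns that bound into an exponential tail. Like the original theorem, our results concern the rejection of normal points. Bounding the acceptance of outliers requires assumptions on where they lie.

\end{document}
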